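# Inaccurate Function Values and No Jacobian: Local Improvement Theorems and Sharp Error Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a relative error $\epsilon$ in the values of $F$ can be tolerated in solving $F(x)=0$ when no approximate Jacobian is supplied. The errors are worst-case, other arithmetic is exact, and cost means the number of evaluations. For $n$ equations in $n$ unknowns, near a nonsingular root, every $\epsilon<1$ can be tolerated at polynomial cost in every norm.

One redundant equation changes the answer. For $n+1$ consistent linear equations with a known dependence, the threshold between polynomial and exponential cost in the $\ell_p$ norm is exactly the reciprocal of Franchetti's constant. It is $1/2$ in the maximum norm. If the dependence is unknown and $p>1$, the threshold is zero.

In the Euclidean norm, a rank-one update locally attains any r-linear rate above $\epsilon$ from any initial matrix. For square linear systems and fixed $\epsilon$, its cost is optimal to leading order as the dimension, condition number and required accuracy grow.

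**Key words:** quasi-Newton methods, relative error, limiting accuracy, Borsuk–Ulam theorem, query complexity.

## 1. Introduction

Dennis and Walker (1983) analyze quasi-Newton methods whose function values have relative error $\epsilon<1$ in an arbitrary norm. Their local improvement theorem requires a matrix $B_*$ with

$$|I-B_*^{-1}F'(x_*)|+\epsilon\,|B_*^{-1}|\,|F'(x_*)|<1, \tag{1.1}$$

and an initial matrix close to it. A user who has only the inaccurate values cannot in general obtain such a matrix. We will see that polynomially many values may fail to determine even the sign of $\det F'(x_*)$. In this paper, we ask whether "less than one" is still the right condition for that user, and what the missing Jacobian costs.

With exact Jacobians, $\epsilon<1$ suffices by the inexact Newton theory of Dembo, Eisenstat and Steihaug (1982). Dennis and Walker (1985) treat inaccurate secant conditions, again from a good initial matrix. Xie, Byrd and Nocedal (2020) treat BFGS with bounded absolute errors. Bierlaire, Crittin and Thémans (2007) fit affine models by least squares and test them numerically under noise. Chen, Li and Yannakakis (2024) and Haslebacher, Lill, Schnider and Weber (2025) find fixed points of $\ell_p$ contractions with polynomially many evaluations. In our terms, their Jacobian is known to be the identity. Dereziński, Epperly and Meyer (2026) show that order $n$ exact products with $A$ are needed to solve $Ax=b$. We know of no earlier determination of the thresholds or of the leading-order cost given here.

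**Problem.** Given $F:\Omega\subseteq\mathbb R^n\to\mathbb R^n$, approximate a zero of $F$ using only computed values $F_k$, at points $x_k$ of our choice, which satisfy

$$|F_k-F(x_k)|\le\epsilon\,|F(x_k)|. \tag{1.2}$$

**The standing hypothesis.** The set $\Omega$ is open, $F(x_*)=0$, and $F$ is differentiable at $x_*$ with $A=F'(x_*)$ nonsingular. The symbol $|\cdot|$ denotes a given vector norm and its operator norm.

Section 2 proves two local improvement theorems which need no information about $A$. The first holds in every norm and has a topological proof. The second is Euclidean and concerns an explicit quasi-Newton update. Section 3 shows that the first depends on having exactly as many equations as unknowns, and finds the thresholds when one equation is added. Section 4 determines the Euclidean cost, including its leading constant.

## 2. Local improvement without a Jacobian

Let $\epsilon<1$ and $L(x)=A(x-x_*)$. Fix $0<\omega<(1-\epsilon)/4$, so that

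$$\bar\epsilon=\frac{\epsilon+3\omega}{1-\omega}<1 .$$

Our iterations work in a closed ball in $\Omega$ with center $\bar x$ and radius $\rho$. We assume that

$$|F(x)-L(x)|\le\omega|L(x)|\ \text{ if } |x-\bar x|\le\rho,\qquad |L(\bar x)|\le\omega|L(x)|\ \text{ if } |x-\bar x|=\rho. \tag{2.1}$$

Under the standing hypothesis, (2.1) holds whenever $\rho$ is small enough and $|\bar x-x_*|\le\omega\rho/(2|A||A^{-1}|)$.

We use homogeneous coordinates, in which $\xi=(s,t)\in\mathbb R^{n+1}$ represents $\bar x+s/t$. Put

$$\mathbf A=[A,\ L(\bar x)]\in\mathbb R^{n\times(n+1)},\qquad \|\xi\|=\max\{|s|/\rho,\ |t|\}.$$

To *probe* a nonzero $\xi_k=(s_k,t_k)$ with $t_k\ge0$ means to evaluate $F$ at $x_k=\bar x+s_k/\|\xi_k\|$ and to set $y_k=\|\xi_k\|F_k$. Thus a point outside the ball, even one at infinity, is pulled back to the boundary.

**Lemma 2.1.** If (1.2) and (2.1) hold, then $f_k=\mathbf A\xi_k$ satisfies

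$$|f_k|\ge(1-\omega)\|\xi_k\|\,|L(x_k)|,\qquad |y_k-f_k|\le\bar\epsilon\,|f_k|.$$

*Proof.* Let $g=\|\xi_k\|L(x_k)$. Then $g-f_k=(\|\xi_k\|-t_k)L(\bar x)$, which vanishes unless $x_k$ is on the boundary. By (2.1), $|g-f_k|\le\omega|g|$. Also $|y_k-g|\le(\epsilon(1+\omega)+\omega)|g|\le(\epsilon+2\omega)|g|$. Both inequalities follow. ∎

A relative error below one says that the computed value is a direction in which the norm of the true value can be reduced. Accordingly, let

$$D(f)=\{y:\ |f-\tau y|<|f|\text{ for some }\tau>0\}.$$

This is a convex cone which omits $0$. It satisfies $D(cf)=\operatorname{sgn}(c)D(f)$ for $c\ne0$, and the relation $y\in D(f)$ is open.

The set of $f$ compatible with a given $y$ need not lie in a half-space, so ordinary cutting planes are unavailable. The next lemma replaces them. It is a matrix analogue of the centerpoint theorem of Haslebacher et al. (2025). Its maximum-norm case adapts the balancing argument of Chen et al. (2024).

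**Lemma 2.2.** Let $q=1/2$ for the maximum norm and $q=n/(n+1)$ for any other norm. For every measurable $\mathcal K\subset\mathbb R^{n\times(n+1)}$ of finite volume, there is a $\xi\neq0$ such that

$$\operatorname{vol}\{X\in\mathcal K:\ y\in D(X\xi)\}\le q\operatorname{vol}\mathcal K\quad\text{for all }y\in\mathbb R^n. \tag{2.2}$$

*Proof.* We may assume $\operatorname{vol}\mathcal K>0$. Call $y$ *heavy at* $\xi$ if it violates (2.2) with $q=n/(n+1)$. Then $-y$ is heavy at $-\xi$. By Fatou's lemma, each $y$ is heavy on an open set.

Suppose that every point of the sphere $S^n$ has a heavy vector. Choose finitely many $y_i$ and a partition of unity $\psi_i$ such that $y_i$ is heavy wherever $\psi_i>0$. The map

$$\xi\mapsto\sum_i(\psi_i(\xi)-\psi_i(-\xi))\,y_i$$

from $S^n$ to $\mathbb R^n$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $\xi$. There, $0$ is a convex combination of heavy vectors, and by Carathéodory's theorem $n+1$ of them suffice. Each excludes less than the fraction $1/(n+1)$ of $\mathcal K$, so all of them belong to $D(X\xi)$ for some $X$. This gives $0\in D(X\xi)$, a contradiction.

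For the maximum norm, let $g_i(\xi)=\operatorname{vol}\{X\in\mathcal K:(X\xi)_i=|X\xi|\}$. Ties have volume zero, so the $g_i$ are continuous and $\sum_i(g_i(\xi)+g_i(-\xi))=\operatorname{vol}\mathcal K$. The Borsuk–Ulam theorem gives a $\xi$ with $g_i(\xi)=g_i(-\xi)$ for all $i$. If $y\in D(f)$ and $|f_i|=|f|$, then $y_if_i>0$. Hence (2.2) holds with $q=1/2$. ∎

Property (2.2) is unchanged when $\xi$ is multiplied by a nonzero number. The following iteration is therefore well defined.

**Iteration 2.3.** Let $\mathcal K_0$ be the unit ball of the matrix norm $\|X\|=\max_{\|\xi\|=1}|X\xi|$. For $k=0,1,\dots$:

- (2.3.i) Choose $\xi_k$ satisfying (2.2) for $\mathcal K_k$, with $\|\xi_k\|=1$ and $t_k\ge0$.
- (2.3.ii) Probe $\xi_k$.
- (2.3.iii) Set $\mathcal K_{k+1}=\{X\in\mathcal K_k:\ y_k\in D(X\xi_k)\}$.

**Theorem 2.4.** Let the norm be arbitrary, let $\epsilon<1$, and assume (2.1). If (1.2) holds at the first $k\ge1$ points of Iteration 2.3, then

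$$\min_{j<k}|L(x_j)|\le\frac{4(\rho|A|+|L(\bar x)|)}{1-\epsilon-4\omega}\;q^{\,k/(n(n+1))}.$$

*Remark 1.* The iteration does not use $\epsilon$. Each further digit in this bound takes $O(n^3)$ evaluations, or $O(n^2)$ in the maximum norm, however close $\epsilon$ is to one. We do not claim that (2.3.i) can be carried out efficiently.

*Remark 2.* Suppose the errors are bounded only by $\epsilon_0|F(x)|+\eta$, with $\epsilon_0<\epsilon$. Then (1.2) can first fail only at a point where $|F(x_k)|<\eta/(\epsilon-\epsilon_0)$. Thus improvement continues until this limiting accuracy is reached. The same applies to Theorem 2.6.

*Proof.* Let $a=\|\mathbf A\|\le\rho|A|+|L(\bar x)|$ and $\mu=\min_{j<k}|f_j|\le a$. If $\|X-\mathbf A\|<(1-\bar\epsilon)\mu/2$, then Lemma 2.1 gives, for $j<k$,

$$|X\xi_j-y_j|\le\bar\epsilon|f_j|+\|X-\mathbf A\|<|f_j|-\|X-\mathbf A\|\le|X\xi_j|.$$

Hence $X/(2a)\in\mathcal K_k$. Comparing volumes,

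$$\left(\frac{(1-\bar\epsilon)\mu}{4a}\right)^{n(n+1)}\le q^k.$$

Finally, $\mu\ge(1-\omega)\min_{j<k}|L(x_j)|$ and $(1-\omega)(1-\bar\epsilon)=1-\epsilon-4\omega$. ∎

In the Euclidean norm, a single affine model can replace the set $\mathcal K_k$. The next iteration combines the update of Broyden (1965) with the space dilation of Shor (1970). Thomas (1975) also carried a covariance-like matrix along with a secant update. The point here is to dilate by a fixed factor matched to the relative error.

**Iteration 2.5.** Given $r\in(0,1)$ and any $B_0\in\mathbb R^{n\times n}$, set $\mathbf B_0=[B_0,0]$ and $S_0=\operatorname{diag}(I,\rho^2)$. For $k=0,1,\dots$:

- (2.5.i) Choose $\xi_k$ with $\mathbf B_k\xi_k=0$, $\ \xi_k^TS_k\xi_k=1$ and $t_k\ge0$. Take $\xi_0=(0,1/\rho)$.
- (2.5.ii) Probe $\xi_k$.
- (2.5.iii) With $v_k=S_k\xi_k$, set $\mathbf B_{k+1}=\mathbf B_k+y_kv_k^T$ and $S_{k+1}=S_k-(1-r^2)v_kv_k^T$.

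Let $B_k$ consist of the first $n$ columns of $\mathbf B_k$. When $x_k$ and $x_{k+1}$ are interior to the ball, $B_{k+1}(x_{k+1}-x_k)=-F_k$. So this is a quasi-Newton method.

**Theorem 2.6.** Let the norm be Euclidean, assume (2.1), and let $\bar\epsilon<r<1$. Put $\ell=|L(\bar x)|/\rho$ and

$$\Theta=\|A\|_F^2+\ell^2+\frac{1-r^2}{r^2-\bar\epsilon^2}\left(\|A-B_0\|_F^2+\ell^2\right).$$

Iteration 2.5 is well defined. If (1.2) holds at its first $k\ge1$ points, then

$$\min_{j<k}|L(x_j)|\le\frac{\rho\sqrt\Theta}{1-\omega}\cdot\frac{(\Theta/n)^{n/2}}{|\det A|}\;r^k.$$

If (1.2) always holds, then $|x_k-x_*|=o(r^k)$.

*Remark 3.* Since $\omega$ can be arbitrarily small, every rate $r>\epsilon$ is available locally. Newton's method with exact Jacobians and the same errors has worst-case rate $\epsilon$.

*Proof.* Let $\beta=r^{-2}-1$. By the Sherman–Morrison formula, $S_k$ remains positive definite and $P_k=S_k^{-1}$ satisfies

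$$P_{k+1}=P_k+\beta\xi_k\xi_k^T,\qquad \det P_k=\rho^{-2}r^{-2k}.$$

Let $E_k=\mathbf A-\mathbf B_k$ and $\Phi_k=\operatorname{tr}(E_kP_kE_k^T)$. We have $E_k\xi_k=f_k$, $P_kv_k=\xi_k$ and $v_k^T\xi_k=1$. Expanding,

$$\Phi_{k+1}=\Phi_k-2y_k^Tf_k+|y_k|^2+\beta|f_k-y_k|^2=\Phi_k-|f_k|^2+r^{-2}|f_k-y_k|^2.$$

Lemma 2.1 now gives

$$(1-\bar\epsilon^2/r^2)\sum_{j<k}|f_j|^2\le\Phi_0=\|A-B_0\|_F^2+\ell^2.$$

Therefore

$$\operatorname{tr}(\mathbf AP_k\mathbf A^T)=\|A\|_F^2+\ell^2+\beta\sum_{j<k}|f_j|^2\le\Theta. \tag{2.3}$$

The last diagonal entry of $P_k$ is $p_k=\rho^{-2}+\beta\sum_{j<k}t_j^2$. Append the row $(0,\dots,0,1)$ to $\mathbf A$ to obtain a matrix $T$ with $\det T=\det A$. Hadamard's inequality and the arithmetic–geometric mean inequality, applied to $TP_kT^T$, give

$$(\det A)^2\rho^{-2}r^{-2k}\le(\Theta/n)^n\,p_k. \tag{2.4}$$

Since $x_0=\bar x$ and $|f_j|\ge(1-\omega)t_j|L(x_j)|$, (2.3) also gives

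$$(1-\omega)^2\,p_k\min_{j<k}|L(x_j)|^2\le\Theta.$$

Together with (2.4), this proves the bound.

By the Cauchy–Schwarz inequality, $t_k^2\le p_k\,\xi_k^TS_k\xi_k=p_k$. Thus $r^{2k}p_k$ is nonincreasing. If (1.2) always holds, its limit is positive by (2.4). Since $\beta t_k^2=p_{k+1}-p_k$, the sequence $r^{2k}t_k^2$ has the same limit. As $f_k\to0$, we get $|L(x_k)|\le|f_k|/((1-\omega)t_k)=o(r^k)$. ∎

## 3. Error thresholds for linear systems

We now take $F(x)=Ax-b$, where $A\in\mathbb R^{m\times n}$ and

$$b\in\operatorname{range}A,\qquad |b|\le1,\qquad |x|/\kappa\le|Ax|\le|x|\ \text{ for all }x. \tag{3.1}$$

A method is told the norm and $m,n,\kappa,\epsilon,\delta$, where $0<\delta<1$. It succeeds if it returns an $x$ with $|F(x)|\le\delta$. A value is *admissible* if it satisfies (1.2). The errors may depend on the system and on all points used so far.

Let $K$ be the least number of evaluations with which some randomized method succeeds with probability at least $1/2$, for every system and every admissible choice of errors. Our upper bounds use deterministic methods. Exact values would give $K\le n+1$. If $\epsilon\ge1$, every computed value may be zero.

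For $m=n$, condition (2.1) holds with $\bar x=0$ and $\rho=\kappa(1+1/\omega)$. Returning the point with the smallest $|F_j|$ loses at most a factor $2/(1-\epsilon)$ in the residual. In the Euclidean norm with $B_0=0$, we have $\Theta\le2n/(r^2-\bar\epsilon^2)$. So after $k$ evaluations Iteration 2.5 returns an $x$ with

$$|F(x)|\le\frac{4\sqrt n}{\omega(1-\epsilon)}\left(\frac{2\kappa^2}{r^2-\bar\epsilon^2}\right)^{(n+1)/2}r^k. \tag{3.2}$$

With $\omega=(1-\epsilon)/8$ and $r^2=(1+\bar\epsilon^2)/2$, its cost is polynomial in $n$, $\log(\kappa/\delta)$ and $1/(1-\epsilon)$.

For $1\le p\le\infty$, define

$$\Lambda_p=\sup\frac{\|W-\mathbb EW\|_p}{\|W\|_p},$$

where $W$ ranges over nonzero random variables with finitely many values. Then $\Lambda_2=1$ and $\Lambda_1=\Lambda_\infty=2$. For $1<p<\infty$ and $p'=p/(p-1)$, Franchetti (1990) found

$$\Lambda_p=\max_{0\le a\le1}\left(a^{p-1}+(1-a)^{p-1}\right)^{1/p}\left(a^{p'-1}+(1-a)^{p'-1}\right)^{1/p'}.$$

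For example, $1/\Lambda_4\approx0.825$. Our proofs use only the definition.

**Theorem 3.1.** Fix $0<\epsilon<1$.

**(a)** If $m=n$, then in every norm

$$K\le\left\lceil n(n+1)^2\log\frac{160\kappa}{(1-\epsilon)^3\delta}\right\rceil.$$

In the maximum norm, $n(n+1)^2\log$ can be replaced by $n(n+1)\log_2$.

**(b)** Let $m=n+1$, let the norms be $\ell_p$ with $1\le p\le\infty$, and let the method be told $\operatorname{range}A$.

- If $\epsilon<1/\Lambda_p$, then $K$ is bounded by a polynomial in $n$ and $\log(\kappa/\delta)$.
- If $\epsilon>1/\Lambda_p$, $\kappa\ge m$ and $\delta\le1/4$, then $K\ge e^{cn}$ for large $n$, where $c=c(p,\epsilon)>0$. This holds even if the method is told $A$.

**(c)** Let $m=n+1$, let the norms be $\ell_p$ with $1<p\le\infty$, and let the range be unknown. If $\kappa\ge2m$ and $\delta\le1/4$, then

$$K+1\ge\tfrac14\exp\left(\epsilon^2m^{\min\{1,\,2-2/p\}}/32\right).$$

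*Remark 4.* The hard systems in (b) are those whose residuals obey the conservation law $\sum_iF_i(x)=0$. Discarding one equation does not help, because the remaining components need not satisfy (1.2).

*Remark 5.* Let $G$ be a contraction on $\mathbb R^n$ with constant $\epsilon$ and fixed point $x_*$, $|x_*|\le1$. Then $x-G(x)$ is an admissible value of $x-x_*$. So (a) locates $x_*$ with $O\!\left(n^3\log\frac{2}{(1-\epsilon)\delta}\right)$ evaluations in any norm. Haslebacher et al. (2025), who work on a cube, ask about such an extension beyond $\ell_p$.

*Proof.* **Part (a).** Apply Theorem 2.4 with $\omega=(1-\epsilon)/8$. Then $\rho|A|+|b|\le10\kappa/(1-\epsilon)$, and $\log(1+1/n)\ge1/(n+1)$.

**Part (b), upper bound.** We convert a computed value $y\neq0$ of $f=F(x)$ into one with Euclidean relative error below one. (If $y=0$, then $x$ is a solution.) Choose $\phi$ of dual norm one with $\phi^Ty=|y|$, taking $\phi_i$ proportional to $\operatorname{sgn}(y_i)|y_i|^{p-1}$ if $p<\infty$.

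The projection $\Pi=I-y\phi^T/|y|$ has norm at most $\Lambda_p$, as in Rolewicz (1990). For $p=\infty$ this is the triangle inequality. For $p<\infty$, normalize $|y|=1$, and for a given vector $g$ let $W=g_i/y_i$ with probability $|y_i|^p$. Then $\mathbb EW=\phi^Tg$ and

$$\sum_{y_i\ne0}|(\Pi g)_i|^p=\mathbb E|W-\mathbb EW|^p\le\Lambda_p^p\sum_{y_i\ne0}|g_i|^p.$$

The other components of $g$ are unchanged by $\Pi$.

Put $t=\phi^Tf/|y|$ and $\gamma=1-\epsilon\Lambda_p>0$. Then

$$|f-ty|=|\Pi(f-y)|\le(1-\gamma)|f|.$$

If $t\le0$, then $f$ would be a convex combination of the shorter vectors $f-ty$ and $f-y$. Hence $t>0$, and $\phi^Tf=|ty|\ge\gamma|f|\ge\gamma|y|/2$.

The computable vector $z=\gamma|y|\phi/(2|\phi|_2^2)$ therefore satisfies $z^Tf\ge|z|_2^2$. Since $|y|\ge\gamma|f|$ and $|\phi|_2|f|_2\le\sqrt m\,|f|$,

$$|z-f|_2^2\le|f|_2^2-|z|_2^2\le\left(1-\frac{\gamma^4}{4m}\right)|f|_2^2.$$

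Now take inner products with an orthonormal basis of $\operatorname{range}A$. This gives a square system and does not increase the relative error. After division by $\sqrt m$, the system satisfies (3.1) in the Euclidean norm with $m\kappa$ in place of $\kappa$. Apply (3.2) with target residual $\delta/m$.

**A principle for the lower bounds.** Suppose we have a random system and a fixed function $G$ with the following property. For each fixed $x$, with probability at least $1-\pi$, (3.1) holds, $G(x)$ is admissible at $x$, and $|F(x)|>\delta$. Then

$$K+1\ge1/(2\pi). \tag{3.3}$$

Indeed, supply $G(x)$ whenever it is admissible, and the exact value otherwise. A run of the method on $G$ uses $K+1$ points, counting the one returned, and they are independent of the system. With probability at least $1-(K+1)\pi$, this is the actual run and it fails on a system satisfying (3.1). That probability cannot exceed $1/2$.

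**Part (b), lower bound.** Take $Ax=(x,-\sum_i x_i)/m$. Its range is $H=\{u:\sum_i u_i=0\}$, and it satisfies the matrix bounds in (3.1) with $\kappa=m$.

Since $\epsilon\Lambda_p>1$, there are a finitely valued $W$ and a number $a$ with

$$\mathbb EW=0,\qquad \|W\|_p=1,\qquad \epsilon_1:=\|W-a\|_p<\epsilon.$$

Choose $0<\eta\le1/8$ with $\epsilon_1+2\eta\le\epsilon(1-2\eta)$. Let $w\in\mathbb R^m$ consist of independent copies of $W$, with average $\bar w$, and write $[v]=m^{-1/p}|v|$. For each fixed $u\in H$, we claim that

$$|\bar w|\le\eta,\qquad [w]\le1+\eta,\qquad [w-a\mathbf 1]\le\epsilon_1+\eta,\qquad [w-u]\ge1-\eta, \tag{3.4}$$

except with a probability which is exponentially small in $m$, uniformly in $u$.

The first three bounds follow from Hoeffding's inequality. For the fourth, first let $p<\infty$. Let $\psi(t)$ equal $|t|^p$ for $|t|\le\|W\|_\infty$ and continue along its tangents outside this interval. Then $\psi$ is convex and Lipschitz, and $\psi(t)\le|t|^p$. Because $\sum_i u_i=0$, Jensen's inequality gives

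$$\sum_i\mathbb E\psi(w_i-u_i)\ge m\,\mathbb E\psi(W)=m.$$

Each $\psi(w_i-u_i)$ ranges over an interval whose length is bounded independently of $u$, so Hoeffding's inequality applies again. For $p=\infty$, use this argument with a finite exponent for which the norm of $W$ exceeds $1-\eta/2$.

Set

$$b=\frac{w-\bar w\mathbf 1}{2m^{1/p}},\qquad G(x)=Ax-\frac{a\mathbf 1}{2m^{1/p}}.$$

With $u=2m^{1/p}Ax$, (3.4) gives $|b|\le1$, $\ |F(x)|\ge(1-2\eta)/2>1/4$, and

$$|G(x)-F(x)|\le(\epsilon_1+2\eta)/2\le\epsilon|F(x)|.$$

Now use (3.3).

**Part (c).** We hide a random direction in the errors, a device familiar from Singer and Vondrák (2015). Let $\nu$ be uniform on $\{\pm1\}^m$, and set

$$\xi=(x,1),\qquad F(x)=\tfrac12(I-\nu\nu^T/m)\xi,\qquad G(x)=\tfrac12\xi.$$

This system is consistent, and $|\nu\nu^T/m|=1$. Since $x_i=2\big((Ax)_i-\nu_i\nu_m(Ax)_m\big)$, it satisfies (3.1) with $\kappa=2m$. Hoeffding's inequality and $|\xi|_2^2\le m^{\max\{0,1-2/p\}}|\xi|^2$ give

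$$\Pr\left(|\nu\nu^T\xi|/m>\epsilon|\xi|/4\right)\le2\exp\left(-\epsilon^2m^{\min\{1,\,2-2/p\}}/32\right). \tag{3.5}$$

Outside this event, $|F(x)|\ge3|\xi|/8>1/4$ and $G(x)$ is admissible. Again use (3.3). ∎

Inequality (3.5) also justifies our comment on (1.1). Take $m=n$, $p>1$ and $A=I-2\nu\nu^T/n$. With probability tending to one, $x$ is an admissible value of $Ax$ at each of any polynomially many points chosen independently of $\nu$. These values cannot distinguish $A$ from $I$. Since $\det A=-1$, no $B_*$ satisfies (1.1) for both matrices.

## 4. The cost of inaccuracy for linear systems

Let $m=n$, let the norm be Euclidean, and fix $0<\epsilon<1$. Our aim is to find $K$ to leading order. For each fixed $r\in(\epsilon,1)$, (3.2) with a small fixed $\omega$ gives

$$K\le\frac{(n+1)\log\kappa+\log(1/\delta)+O(n)}{\log(1/r)}. \tag{4.1}$$

For the lower bound, we construct a system whose weak equations can be observed only where its strong equations are nearly satisfied. A method must find almost $n$ independent directions of this kind. We then bound the information it receives with each value.

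**The systems.** Fix $0<\alpha<1/4$ and $0<\tau<\epsilon/2$, and put

$$h=\lceil\alpha n\rceil,\quad l=n-h,\quad d=\lfloor(1-\alpha)l\rfloor,\quad \sigma=\sqrt{\alpha/2},\quad \eta=\tau\sigma/4,\quad \lambda=\kappa/16.$$

Assume that $n$ is large, $\lambda\ge1$ and $\delta<\sigma/2$.

Let $Z\in\mathbb R^{h\times l}$ have independent $N(0,1/n)$ entries, conditioned on $|Z|\le3$. Before conditioning, $\mathbb E|Z|\le(\sqrt h+\sqrt l)/\sqrt n\le\sqrt2$ (Davidson and Szarek (2001)). So the law $\mu$ of $Z$ is log-concave and at most twice the Gaussian law. Let $C$ be an independent, uniformly distributed $l\times l$ orthogonal matrix, and let $b_0$ be a fixed unit vector. Set

$$F(u,z)=(\lambda w,\ Cz-b_0),\qquad w=u+Zz.$$

In the variable $x=4\lambda(u,z)$, this system satisfies (3.1).

**The errors.** By Wyner (1967), the sphere in $\mathbb R^h$ can be covered by $J$ caps of angular radius $\arcsin(\epsilon-2\tau)$, where

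$$\log J=(1+o(1))\,h\log\frac1{\epsilon-2\tau}.$$

Let $c_i$ be their centers. Assign $w\ne0$ to the cell $(i,j)$, where $i$ is the first index maximizing $c_i^Tw$ and $e^{j\tau}\le c_i^Tw<e^{(j+1)\tau}$. These cells are convex. Put $Q(w)=e^{j\tau}c_i$ and $Q(0)=0$. Then $|Q(w)|\le|w|$ and $|Q(w)-w|\le(\epsilon-\tau)|w|$.

We maintain a subspace $U\subset\mathbb R^l$, initially zero, with orthogonal projector $P_U$. Call an evaluation at $(u,z)$ *revealing* if

$$\dim U<d,\qquad |z-P_Uz|>\eta|z|,\qquad \eta\lambda|Q(w)|\le|z|.$$

In that case, first add $z$ to $U$. The value supplied is $(\lambda Q(w),\,CP_Uz-b_0)$ if $\dim U<d$, and $(\lambda Q(w),\,Cz-b_0)$ otherwise. We count the returned point as evaluation $K+1$.

**Admissibility.** Condition on $Z$ and on the method's random choices. Each new orthonormal basis vector of $U$ is determined by the images under $C$ of the earlier ones. By invariance, its own image is uniform among the unit vectors orthogonal to those images; compare Dereziński et al. (2026, Theorem 3.1). If the run ends with $\dim U<d$, complete the basis to $d$ vectors by a fixed rule.

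The images thus span a uniformly distributed $d$-dimensional subspace. Its squared distance from $b_0$ is a beta variable with mean at least $\alpha$ and variance at most $1/(2l)$. The event $\mathcal G$ that this distance is at least $\sigma$ therefore has probability tending to one. On $\mathcal G$,

$$|Cz'-b_0|\ge\sigma\max\{1,|z'|\}\qquad\text{for all } z'\in U.$$

Consider, on $\mathcal G$, an evaluation begun while $\dim U<d$. There are three cases.

- It is revealing. Then the second block is exact and $|F|\ge\sigma$.
- It has $|z-P_Uz|\le\eta|z|$. Then the error in the second block is at most $2\eta|P_Uz|\le(\tau/2)|CP_Uz-b_0|$. Hence $|F|\ge|CP_Uz-b_0|/2\ge\sigma/2$, and that error is at most $\tau|F|$.
- It has $|z|<\eta\lambda|Q(w)|\le\eta|F|$. Then that error is again at most $\tau|F|$, and $|F|\ge1-|z|$ gives $|F|\ge1/2$.

So on $\mathcal G$ all values are admissible, and success requires $d$ earlier revealing evaluations. To obtain errors which are always admissible, replace any inadmissible value by the exact one. This changes nothing on $\mathcal G$, so we analyze the run without replacement.

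**The information in one value.** Now fix $C$ and the method's random choices. The run is determined by the successive cells containing $w$. The matrices $Z$ which produce a given initial sequence of cells form a convex set $\mathcal N$. We claim that the next evaluation splits $\mathcal N$ into sets $\mathcal N'$ with

$$\sum\mu(\mathcal N')^\alpha\le C_0J\,\mu(\mathcal N)^\alpha,\qquad C_0=1+\frac2{1-e^{-\alpha\tau}}. \tag{4.2}$$

If $z=0$ there is no splitting. Otherwise, ignoring null sets, condition on $\mathcal N$ and on the index $i$. By Prékopa (1973), marginals of log-concave densities are log-concave. Hence $g(t)=\Pr(c_i^Tw\ge t)$ is log-concave. It is also continuous, with $g(0)=1$.

If $g(M)=1/2$, it follows that $1-g(t)\le t/M$ and $g(t)\le M/t$ for $t>0$. A cell whose index $j$ is $k\ge1$ places from that of the median therefore has conditional probability at most $e^{-(k-1)\tau}$. Summing over $j$ and $i$ proves (4.2). Consequently the final sets satisfy

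$$\sum\mu(\mathcal N)^\alpha\le(C_0J)^{K+1}. \tag{4.3}$$

**The information needed for success.** Suppose a final set $\mathcal N$ of positive measure contains a $Z$ for which $\mathcal G$ occurs and the run succeeds. This set determines the revealing points $(u_i,z_i)$, $i\le d$, and the returned point $(u,z)$. Success gives $|z|\ge1/2$ and $\lambda|Q(w)|\le\delta$. With $\theta=1/((1-\epsilon)\eta\lambda)$, every $Z\in\mathcal N$ therefore satisfies

$$|u_i+Zz_i|\le\theta|z_i|,\qquad |u+Zz|\le\delta\theta|z|. \tag{4.4}$$

The unit vectors $\hat z_i=z_i/|z_i|$ span a parallelepiped of volume $V\ge\eta^d$. Write $z/|z|=\sum_i a_i\hat z_i+z^\perp$, with $z^\perp$ orthogonal to their span. Substituting $z/|z|$ for $\hat z_i$ leaves volume at least $V(a_i^2+|z^\perp|^2)^{1/2}$. For the largest $|a_i|$, this is at least $V/d$.

Let $Y$ have the resulting $d$ vectors as columns. Under the Gaussian law, the density of $ZY$ is at most $\big((n/2\pi)^{d/2}d\,\eta^{-d}\big)^h$. By (4.4), its columns lie in fixed balls in $\mathbb R^h$, one of radius $\delta\theta$ and the others of radius $\theta$. The unit ball has volume at most $(2\pi e/h)^{h/2}$. Thus

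$$\mu(\mathcal N)\le2\left[(en/h)^{d/2}\,d\,(\theta/\eta)^d\,\delta\right]^h\le2\left[(C_1/\kappa)^d\delta\right]^h,$$

where $C_1$ depends only on $\alpha$, $\tau$ and $\epsilon$.

For large $n$, success and $\mathcal G$ occur together with probability at least $1/4$. Combining the last bound with (4.3), and averaging over $C$ and the random choices, we obtain

$$\tfrac14\le(C_0J)^{K+1}\left(2\left[(C_1/\kappa)^d\delta\right]^h\right)^{1-\alpha}.$$

Since $d/n\to(1-\alpha)^2$, taking logarithms gives

$$\liminf\frac{K}{n\log\kappa+\log(1/\delta)}\ge\frac{(1-\alpha)^3}{\log(1/(\epsilon-2\tau))}.$$

Letting $\alpha,\tau\to0$ here and $r\to\epsilon$ in (4.1), we have proved the following.

**Theorem 4.1.** Fix $0<\epsilon<1$. For square systems (3.1) in the Euclidean norm, as $n$, $\kappa$ and $1/\delta$ tend to infinity at any relative speeds,

$$K=(1+o(1))\,\frac{n\log\kappa+\log(1/\delta)}{\log(1/\epsilon)}.$$

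Iteration 2.5, with suitable $r$ and $\rho$, attains this cost.

The term $\log(1/\delta)/\log(1/\epsilon)$ is what Newton's method spends when $A$ is known. The other term is the price of the missing Jacobian. Unlike the cost with exact values, it grows without bound with the condition number.

Two matters remain open. We have not determined the best power of $n$ in Theorem 3.1(a) for non-Euclidean norms. Also, the conversion in the proof of Theorem 3.1(b) applies to square systems, and it gives polynomial arithmetic work in $\ell_p$ when $\epsilon<1/\Lambda_p$. For $1/\Lambda_p\le\epsilon<1$ we have bounded only the number of evaluations.
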